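# A sharp threshold for domain reduction with key variables in multiscenario nonconvex programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint decomposition method of Ogbe and Li repeatedly tightens the bounds on the $n$ linking variables of a multiscenario problem, and its authors propose to tighten some further "key" variables as well. This paper determines how much can be gained in this way, when relaxations are built scenario by scenario and there is no branching. We consider problems with weakly convex scenario value functions and quadratic growth at the optimum, and let $\kappa$ be the ratio of the two moduli. For $m>n\ge2$, let $\theta$ be the least angular radius for which $m$ caps cover the unit sphere of $\mathbb R^n$. If $\kappa<\cot^2\theta$, then tightening $m$ fixed linear bounds, with convex hull relaxations and the optimal upper bound, closes the gap at a linear rate. If $\kappa>\cot^2\theta$, then on a two-scenario quadratic problem no $m$ bounds close the gap. This holds for bounds on arbitrary continuous functions of the variables of a scenario, and after any compact semialgebraic reformulation of the scenarios, integer variables included. Polynomially many key variables therefore enlarge the tractable range of $\kappa$ by at most a factor of order $\log n$, and a fixed $\kappa$ requires $(1+\kappa)^{(n-1)/2}$ bounds, up to a factor polynomial in $n$. Two analytical case studies treat the iteration count of joint decomposition and the effect of the number of scenarios.

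## 1 Introduction

Domain reduction is a standard component of deterministic global optimization. It shrinks the range of a variable, either by optimizing that variable over a relaxation [2] or by a calculation with Lagrange multipliers [3]. Smaller ranges give a tighter relaxation, which may permit further reduction. Each optimized bound costs one subproblem, so the choice of variables matters in practice [4, 5].

This loop is particularly attractive for multiscenario nonconvex mixed-integer nonlinear programs, which we write as in [1]:

$$
\begin{aligned}
\min\ &\sum_{\omega=1}^s c_\omega^Tx_\omega\\
\text{s.t. }\ &x_0=H_\omega x_\omega,\quad A_\omega x_\omega+B_\omega y_\omega\le0,\quad \omega=1,\dots,s,\\
&x_0\in X_0\subset\mathbb R^n,\quad x_\omega\in X_\omega,\quad y_\omega\in Y_\omega,\quad \omega=1,\dots,s.
\end{aligned}\tag{P}
$$

The sets $X_\omega$ are convex, while $X_0$ and $Y_\omega$ need not be. Lagrangian decomposition of (P) leaves a gap, which is usually closed by branching on the linking variables $x_0$ [6, 7]. The *joint decomposition* (JD) method of Ogbe and Li [1] closes it instead with a nonconvex master problem from generalized Benders decomposition [8]. They observe that domain reduction on $x_0$ can sometimes make this expensive problem unnecessary. Their paper ends with the proposal to identify key non-linking variables and to tighten those too.

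Several lines of work bear on this proposal. Caprara and Locatelli [9] and Caprara, Locatelli and Monaci [10] studied the limit of iterated domain reduction on boxes, which may or may not be the optimal solution. Analyses of the cluster problem [11, 12] showed that the ratio of relaxation error to growth at the optimum governs the number of boxes in branch-and-bound. Robertson, Cheng and Scott [13] studied the order of this error for decomposition bounds. Exponential lower bounds on numbers of *cuts* have been derived from the geometry of the ball [14, 15]. Bounds on a fixed list of nonlinear functions appear in program analysis as templates [16]. Finally, the Lagrangian gap can be removed by pricing nonlinear functions of $x_0$ [17, 18], which changes the coupling between scenarios and is outside our model. We know of no earlier lower bound for domain reduction that holds for *every* choice of tightened variables.

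The goal of this paper is to prove such a bound and to match it. The difficulty is that one nonlinear key variable, tightened many times, can remove a region of very general shape. Counting what a single cut removes therefore says nothing by itself. We show that only the *last* strict tightening of each bound matters, and that it accounts for at most one spherical cap of directions around the optimum. This gives an exact threshold (Theorem 1). In the worst case, nonlinear key variables designed for the problem reach no further than linear ones chosen in advance.

The article is arranged as follows. Section 2 describes JD and the model of domain reduction. Section 3 proves the threshold. Section 4 examines two possible enhancements, namely reformulation and the sharing of bounds among scenarios. Section 5 contains the case studies, and Section 6 concludes.

## 2 Problem reformulation and domain reduction methods

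Let $Z_\omega$ be the set of pairs $z=(x_\omega,y_\omega)\in X_\omega\times Y_\omega$ with $A_\omega x_\omega+B_\omega y_\omega\le0$. Write $\xi(z)=H_\omega x_\omega$ and $f_\omega(z)=c_\omega^Tx_\omega$. The value function of scenario $\omega$ is

$$Q_\omega(x)=\min\{f_\omega(z):z\in Z_\omega,\ \xi(z)=x\},$$

with value $+\infty$ if there is no such $z$. Put $Q=\sum_\omega Q_\omega$ and $Q_J=\sum_{\omega\in J}Q_\omega$. Then (P) minimizes $Q$ over $X_0$. We denote an optimal point by $x^*$ and the optimal value by $Q^*$. Norms are Euclidean. The following assumption holds throughout.

**Assumption 1.** The sets $X_0$, $X_\omega$ and $Y_\omega$ are compact, (P) is feasible, and $n\ge2$.

### 2.1 Joint decomposition

The enhanced JD method [1, Table 2] maintains bounds $LBD\le Q^*\le UBD$ and stops when $UBD\le LBD+\epsilon$. We take $UBD$ to be updated only at feasible points of (P). We use the following features of the method.

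1. Each iteration chooses multipliers $\pi_\omega$ and computes the minimum $obj_\omega$ of $f_\omega(z)-\pi_\omega^T\xi(z)$ over the current scenario set. This gives the *Lagrangian cut* $\eta_\omega\ge obj_\omega+\pi_\omega^Tx_0$. Minimizing the sum of the right-hand sides over the current domain of $x_0$ gives a lower bound. Later subproblems include the constraint
$$\sum_\omega\big(obj_\omega+\pi_\omega^Tx_0\big)\le UBD.\tag{$*$}$$
2. Each iteration generates at most two Benders cuts per scenario. Cuts of both kinds are affine in $(x_0,y_\omega,\eta_\omega)$, and they hold at $(\xi(z),y_\omega,f_\omega(z))$ for every $z$ in the current scenario set.
3. The nonconvex master problem (JRMP) minimizes $\eta_0$ subject to $\eta_0\ge\sum_\omega\eta_\omega$, the cuts, $LBD\le\eta_0\le UBD$, and the current domains of $x_0$ and $y_\omega$. This problem and its convex relaxation (JRMPR) supply the other lower bounds.
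4. Optimization based domain reduction (ODR) optimizes a variable over a scenario-wise convex relaxation of (P), with $(*)$ added and the objective confined to $[LBD,UBD]$. Marginal based domain reduction derives bounds that hold at all feasible points of (JRMPR).

### 2.2 Key variables

A *key* is a function on which an upper bound is maintained. There are two types.

- A *linking key* is a linear function $a^Tx_0$. Its bound acts on every scenario through $a^T\xi(z)$.
- A *scenario key* is any continuous function on one set $Z_\omega$. It may be an existing variable or a new auxiliary variable. Its bound acts on that scenario.

A variable bounded on both sides counts as two keys, so the ODR step of [1] uses $2n$ keys. Keys may be designed with full knowledge of the problem, introduced at any time, and tightened arbitrarily often. We count the distinct keys used.

An *update* imposes an inequality $g\le u$ on a key $g$. Let $Z_\omega^k$ be the part of $Z_\omega$ that satisfies the first $k$ updates. A *relaxed solution at step $k$* consists of a point $x_0\in X_0$ and finitely supported probability measures $\mu_\omega$ on $Z_\omega^k$ such that

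$$\mathbb E_{\mu_\omega}\xi=x_0\qquad\text{for all }\omega.$$

Its objective is $\sum_\omega\mathbb E_{\mu_\omega}f_\omega$. The value of a linking key is $a^Tx_0$, and that of a scenario key is $\mathbb E_{\mu_\omega}g$. Thus each scenario set, with its keys appended as coordinates, is replaced by its convex hull. Let $LB_k$ be the infimum of the objective. We call $Q^*-LB_k$ the *gap*.

Update $k$ is *admissible* if the value of $g$ is at most $u$ for every relaxed solution at step $k-1$ with objective at most $Q^*$. It is *exact* if $u$ is the supremum of the value of $g$ over the relaxed solutions at step $k-1$ with objective at most $UBD$. Exact updates are admissible, and admissible updates preserve all optimal solutions.

**Remark 1.** Every convex relaxation of a scenario contains its convex hull. Hence $LB_k$ is at least the bound given by scenario-wise McCormick relaxations or by the Lagrangian dual, and domain reduction over such relaxations with cutoff $UBD$ is admissible. Feasibility based propagation inside a scenario deletes nothing from $Z_\omega^k$, so it need not be counted. The extra objective constraint involving $LBD$ is treated in Section 5.

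### 2.3 Spherical caps

A *cap of radius $\theta$* is a set $\{e:\|e\|=1,\ a^Te\ge\cos\theta\}$ with $\|a\|=1$. With all vectors ranging over the unit sphere of $\mathbb R^n$, define

$$
\tau(n,m)=\max_{a_1,\dots,a_m}\ \min_e\ \max\{0,a_1^Te,\dots,a_m^Te\},
\qquad
\bar\kappa(n,m)=\frac{\tau(n,m)^2}{1-\tau(n,m)^2}.
$$

For $m>n$, the number $\bar\kappa(n,m)$ is the squared cotangent of the least radius for which $m$ caps cover the sphere. For example, $\bar\kappa(2,m)=\cot^2(\pi/m)$.

For $\kappa>0$, define $\theta_\kappa\in(0,\pi/2)$ by $\cos^2\theta_\kappa=\kappa/(1+\kappa)$. Then $\kappa>\bar\kappa(n,m)$ exactly when no $m$ caps of radius $\theta_\kappa$ cover the sphere. The following estimates are classical in nature, and Appendix A proves them for completeness.

**Proposition 1.**

(a) *If $m$ caps of radius $\theta\in(0,\pi/2]$ cover the sphere, then $m\ge2(\sin\theta)^{-(n-1)}$. Hence $\kappa>\bar\kappa(n,m)$ whenever $m<2(1+\kappa)^{(n-1)/2}$.*

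(b) *If $m\ge9n^2\ln(3n)\,(1+\kappa)^{(n-1)/2}$, then $\kappa<\bar\kappa(n,m)$.*

(c) *For each fixed integer $c\ge2$, $\bar\kappa(n,n^c)=\Theta((\log n)/n)$.*

## 3 The threshold for domain reduction

### 3.1 Convergence with linear keys

Let $\mathcal P(n,\kappa)$ be the class of problems (P), with any number of scenarios, that satisfy the following assumption.

**Assumption 2.** There are $\sigma>0$ and $\kappa_\omega\ge0$ with $\sum_\omega\kappa_\omega\le\kappa\sigma$ such that every $Q_\omega+\kappa_\omega\|\cdot\|^2$ is convex, and $Q(x)\ge Q^*+\sigma\|x-x^*\|^2$ on $X_0$.

A *round* performs one exact update of each key.

**Proposition 2.** *Let $a_1,\dots,a_m$ be unit vectors with $\max_ja_j^Te\ge\tau>0$ for every unit vector $e$, and suppose that*

$$q:=\frac{\kappa}{(1+\kappa)\tau^2}<1.$$

*Consider a problem in $\mathcal P(n,\kappa)$ with $UBD\le Q^*+\delta$, and let $R_0$ bound $\|\xi(z)-x^*\|$ on all sets $Z_\omega$. After $i$ rounds with the keys $a_j^Tx_0$, the gap is at most $\sigma\kappa R_0^2q^i+q\delta/(1-q)$.*

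*Proof.* Suppose that $\|\xi(z)-x^*\|\le R$ on all current scenario sets. For any relaxed solution, Jensen's inequality for $Q_\omega+\kappa_\omega\|\cdot-x^*\|^2$ gives

$$\mathbb E_{\mu_\omega}f_\omega\ge Q_\omega(x_0)-\kappa_\omega\big(R^2-\|x_0-x^*\|^2\big).$$

The last bracket is nonnegative. Summing over $\omega$ shows that the objective is at least

$$Q^*+\sigma(1+\kappa)\|x_0-x^*\|^2-\sigma\kappa R^2.$$

So the gap is at most $G=\sigma\kappa R^2$. Moreover, if the objective is at most $UBD$, then

$$\|x_0-x^*\|^2\le h^2:=\frac{G+\delta}{\sigma(1+\kappa)}.$$

After one round, every remaining $z$ satisfies $a_j^T(\xi(z)-x^*)\le h$ for all $j$, and therefore $\|\xi(z)-x^*\|\le h/\tau$. Replacing $R$ by $h/\tau$ replaces $G$ by $q(G+\delta)$. Iterating proves the claim. ∎

### 3.2 Each key blocks at most one cap

Let $U$ be a set of unit vectors in $\mathbb R^d$, and fix $\rho>0$ and $\theta\in(0,\pi/2)$. To a point $(e,r)$ of $D_0=U\times[0,\rho]$ we associate the vector $w=re$. A finitely supported probability measure $\mu$ on $D_0$, with mean $\bar w=\mathbb E_\mu w$, is *balanced* if

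$$\|\bar w\|^2\le\cos^2\theta\ \mathbb E_\mu\|w\|^2.\tag{1}$$

The next proposition is the core of the paper. Its conclusion does not depend on the number $K$ of updates.

**Proposition 3.** *Let $g_1,\dots,g_m:D_0\to\mathbb R$ be continuous in $r$ for each fixed $e$. For $k=1,\dots,K$, let $D_k=D_{k-1}\cap\{g_{j(k)}\le u_k\}$, and suppose that*

$$\mathbb E_\mu g_{j(k)}\le u_k\quad\text{for every balanced }\mu\text{ on }D_{k-1}.\tag{2}$$

*Call $e\in U$ blocked if $\{e\}\times[0,\rho]\not\subset D_K$. Then the blocked directions can be covered by $m$ caps of radius $\theta$.*

*Proof.* For each function $g_j$ that is used, let $k_j$ be the earliest step at which it receives its smallest bound. Let

$$U_j=\{e\in U:(e,r)\in D_{k_j-1}\setminus D_{k_j}\text{ for some }r>0\}.$$

First, we show that every blocked $e$ lies in some $U_j$. The point mass at $(e,0)$ is balanced, so (2) and induction give $(e,0)\in D_K$. Put $r_0=\inf\{r:(e,r)\notin D_K\}$. Then $(e,r_0)\in D_K$, by the preceding sentence if $r_0=0$ and by continuity otherwise. Hence there are values $r>r_0$, arbitrarily close to $r_0$, with $(e,r)\notin D_K$. Choose one so close that each of the $K$ inequalities that is strict at $(e,r_0)$ still holds at $(e,r)$.

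Let $k$ be the first step whose inequality fails at $(e,r)$, and put $j=j(k)$. By the choice of $r$, we have $g_j(e,r_0)=u_k$. Since $(e,r_0)$ satisfies all bounds on $g_j$, the bound $u_k$ is the smallest of them. Step $k_j\le k$ therefore imposes the same inequality, so $k=k_j$. Thus $e\in U_j$.

Second, we show that each nonempty $U_j$ lies in one cap. Suppose that a convex combination $\sum_i\lambda_ie_i$ of elements of $U_j$ has norm at most $\cos\theta$. Choose $r_i>0$ with $(e_i,r_i)\in D_{k_j-1}\setminus D_{k_j}$. Let $\mu$ give this point the mass $\lambda_i/(r_i\Lambda)$, where $\Lambda=\sum_i\lambda_i/r_i$. Then $\mathbb E_\mu r=1/\Lambda$, and

$$\|\bar w\|=\frac1\Lambda\Big\|\sum_i\lambda_ie_i\Big\|\le\cos\theta\ \mathbb E_\mu r\le\cos\theta\,\big(\mathbb E_\mu r^2\big)^{1/2}.$$

So $\mu$ is balanced. But $g_j>u_{k_j}$ on its support, which contradicts (2).

The convex hull of $U_j$ is therefore disjoint from the closed ball of radius $\cos\theta$ about the origin. A separating hyperplane gives a unit vector $a$ with $a^Te\ge\cos\theta$ for all $e\in U_j$. ∎

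### 3.3 The lower bound

The lower bound needs a local condition that reverses the two requirements of Assumption 2. It says that some group of scenarios is strongly concave along a slice through the optimum.

**Assumption 3.** There are a set $J$ of scenarios, a matrix $V\in\mathbb R^{n\times d}$ with $d\ge2$, and numbers $\kappa,\rho>0$ such that, on the ball $\|w\|\le\rho$,

$$x^*+Vw\in X_0,\qquad Q(x^*+Vw)\le Q^*+\|w\|^2,$$

and $Q_J(x^*+Vw)+\kappa\|w\|^2$ is concave.

A unit vector $e\in\mathbb R^d$ is *regular* if, for each $\omega\in J$, there is a continuous path $r\mapsto z_\omega(e,r)$ on $[0,\rho]$ such that $z_\omega(e,r)$ attains $Q_\omega(x^*+rVe)$.

**Proposition 4.** *Let Assumption 3 hold, and let $U$ be a set of regular directions. Consider any finite sequence of admissible updates in which at most $m$ keys act on scenarios in $J$.*

(a) *If $U$ cannot be covered by $m$ caps of radius $\theta_\kappa$, then the gap is at least $\kappa^2\rho^2/(4(1+\kappa))$.*

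(b) *If $U$ is the whole sphere and $\kappa>\bar\kappa(d,2m)$, then the gap is at least $\kappa\rho^2$.*

*Proof.* Take $\theta=\theta_\kappa$. Let $D_k$ be the set of $(e,r)\in U\times[0,\rho]$ with $z_\omega(e,r)\in Z_\omega^k$ for all $\omega\in J$.

For a finitely supported probability measure $\mu$ on $D_0$, define a relaxed solution $S(\mu)$ at step 0 as follows. Put $x_0=x^*+V\bar w$. For $\omega\in J$, let $\mu_\omega$ be the image of $\mu$ under $z_\omega$. For $\omega\notin J$, let $\mu_\omega$ be the point mass at a fixed solution attaining $Q_\omega(x_0)$. By the concavity in Assumption 3, the objective of $S(\mu)$ is at most

$$
Q(x_0)-\kappa\big(\mathbb E_\mu\|w\|^2-\|\bar w\|^2\big)
\le Q^*+(1+\kappa)\|\bar w\|^2-\kappa\,\mathbb E_\mu\|w\|^2.\tag{3}
$$

If $\mu$ is balanced, this is at most $Q^*$.

We claim that $S(\mu)$ is a relaxed solution at step $k$ for every balanced $\mu$ on $D_k$. Assume this for $k-1$, and let $\mu$ be balanced on $D_{k-1}$. By admissibility, the value at $S(\mu)$ of the key in update $k$ satisfies the new bound. In particular, the point masses of the scenarios outside $J$ survive the update. If $\mu$ is supported on $D_k$, then the supports in the scenarios of $J$ survive by the definition of $D_k$. This proves the claim.

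Each key that acts on $J$, composed with $z_\omega$, is a function on $D_0$ that is continuous in $r$. For a linking key this function is $a^T(x^*+rVe)$, whichever $\omega$ is used. In both cases its mean under $\mu$ is the value of the key at $S(\mu)$, so the previous paragraph verifies (2). The other keys leave $D_k$ unchanged. By Proposition 3, $m$ caps cover the blocked directions.

In case (a), some $e\in U$ is not blocked. Give mass $\lambda=\kappa/(2(1+\kappa))$ to $(e,\rho)$ and the remaining mass to $(e,0)$. This measure is balanced, and (3) bounds its objective by

$$Q^*+\rho^2\big((1+\kappa)\lambda^2-\kappa\lambda\big)=Q^*-\frac{\kappa^2\rho^2}{4(1+\kappa)}.$$

In case (b), the $m$ caps and their reflections in the origin do not cover the sphere. So for some $e$, neither $e$ nor $-e$ is blocked. Equal masses at $(e,\rho)$ and $(-e,\rho)$ give objective at most $Q^*-\kappa\rho^2$. ∎

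### 3.4 The main result

Consider the following two-scenario problem, which we call (EX). The set $X_0$ is the unit ball.

- Scenario 1 has $x_1=(\xi,t)$, the set $X_1=\{\|\xi\|^2\le t\le2\}$, the cost $(1+\kappa)t$, and no variables $y_1$.
- Scenario 2 has $x_2=(\xi,t)\in[-2,2]^{n+1}$, the set $Y_2=\{(w,\|w\|^2):\|w\|\le1\}$, the constraint $x_2=y_2$, and the cost $-\kappa t$.

In both scenarios $H_\omega x_\omega=\xi$. On $X_0$ we have

$$Q_1(x)=(1+\kappa)\|x\|^2,\qquad Q_2(x)=-\kappa\|x\|^2,\qquad Q(x)=\|x\|^2.$$

So (EX) belongs to $\mathcal P(n,\kappa)$, with $x^*=0$, $Q^*=0$ and $LB_0=-\kappa$.

**Theorem 1.** *Let $n\ge2$, $m\ge1$ and $\kappa>0$.*

(a) *If $\kappa<\bar\kappa(n,m)$, there are $m$ linking keys, depending only on $n$ and $m$, for which rounds of exact updates with $UBD=Q^*$ drive the gap to zero on every problem in $\mathcal P(n,\kappa)$. The convergence is linear, with a factor independent of $s$.*

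(b) *If $\kappa>\bar\kappa(n,m)$, then on (EX) every sequence of admissible updates with any $m$ keys leaves a gap of at least $\kappa^2/(4(1+\kappa))$ at every step.*

(c) *If $\kappa>\bar\kappa(n,2m)$, then no such sequence improves the initial lower bound of (EX) at all.*

*Proof.* For (a), apply Proposition 2 to vectors attaining $\tau(n,m)$. The hypothesis is equivalent to $q<1$. For (b) and (c), Problem (EX) satisfies Assumption 3 with $J=\{2\}$, $V=I$ and $\rho=1$. Every direction is regular, so Proposition 4 applies with $U$ the whole sphere. ∎

**Remark 2.** The $2n$ coordinate keys of [1] have threshold exactly $1/(n-1)$. Below this value, Proposition 2 applies with $\tau=n^{-1/2}$. At or above it, the cube $[-n^{-1/2},n^{-1/2}]^n$ is never cut in (EX). Indeed, place scenario 1 at the centre of a facet and distribute scenario 2 uniformly over the vertices of that facet. The objective is $(1+\kappa)/n-\kappa\le0$, so no bound can pass the facet.

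By Proposition 1(c), polynomially many keys can raise this threshold by a factor of order $\log n$, and by no more. By Proposition 1(a) and (b), the number of keys needed for $\mathcal P(n,\kappa)$ is $(1+\kappa)^{(n-1)/2}$, up to a factor $O(n^2\log n)$.

## 4 Enhancements to domain reduction

Two natural ways around Theorem 1 remain. One is to reformulate the scenarios with new variables, possibly integer ones. The other is to pass the bound on a nonlinear key from one scenario to the rest.

### 4.1 Mixed-integer reformulations

Sets defined by finitely many polynomial constraints in continuous and bounded integer variables are semialgebraic. We use two standard facts [19, Chapters 3 and 6]. A semialgebraic set-valued map with nonempty values has a semialgebraic selection. A bounded semialgebraic function on $(0,\rho]$ is continuous on some interval $(0,\rho']$ and has a limit at $0$.

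**Theorem 2.** *Let (P) be any problem that satisfies Assumption 3 and has semialgebraic sets $Z_\omega$. Suppose that $\kappa>\bar\kappa(d,m)$, which is the case if $m<2(1+\kappa)^{(d-1)/2}$. Then there is $\gamma>0$, depending only on the problem and $m$, such that every sequence of admissible updates with any $m$ keys leaves a gap of at least $\gamma$.*

*Proof.* Choose $\delta>0$ with $\theta_\kappa+\delta<\pi/2$ and $\cos(\theta_\kappa+\delta)>\tau(d,m)$. Let $U$ be a finite subset of the sphere that comes within angle $\delta$ of every unit vector. No $m$ caps of radius $\theta_\kappa$ cover $U$, since enlarging them by $\delta$ would cover the sphere.

Fix $e\in U$. For every scenario, select semialgebraically a solution $z_\omega(e,r)$ attaining $Q_\omega(x^*+rVe)$ for $r\in(0,\rho]$. These selections are continuous for small $r>0$. They have limits $z_\omega(e,0)$, which lie in the closed sets $Z_\omega$ and satisfy $\xi(z_\omega(e,0))=x^*$. Each limit costs at least $Q_\omega(x^*)$, and by Assumption 3 their costs sum to at most $Q^*$. So each limit attains $Q_\omega(x^*)$.

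Since $U$ is finite, all of its directions are regular once $\rho$ is decreased to a suitable positive value. Assumption 3 is preserved, and Proposition 4(a) gives the result. ∎

Assumption 3 involves only $X_0$ and the value functions. Theorem 2 therefore covers every compact semialgebraic reformulation of (EX) that preserves them, whatever its size. The residual gap $\gamma$ may depend on the reformulation.

**Remark 3.** The obstruction is not special to (EX). Suppose that $x^*$ is interior to $X_0$ and that the value functions are twice continuously differentiable near $x^*$. By Taylor's theorem, Assumption 3 holds for small $\rho$ whenever

$$V^T\nabla^2Q(x^*)V\prec2I,\qquad V^T\nabla^2Q_J(x^*)V\prec-2\kappa I.$$

Bilinear terms also suffice. Let $x=(u,v)\in\mathbb R^{d}\times\mathbb R^{d}$, and let the two value functions on the unit ball be $\frac12\|x\|^2\pm\lambda u^Tv$ with $\lambda>1$. The slice $u=v$ gives Assumption 3 with $\kappa=(\lambda-1)/2$.

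### 4.2 Sharing bounds among scenarios

A *shared key* is a continuous function $g$ on $\mathbb R^n$. An update finds an admissible bound on $g(\xi(z))$ in one scenario of our choice, and then imposes it in all scenarios.

With two scenarios this can be very effective. In (EX) with $UBD=0$, suppose that $\|\xi\|^2\le u$ has been imposed. Scenario 1 then yields the bound $\kappa u/(1+\kappa)$ on $\|\xi\|^2$, so one shared key closes the gap. The advantage disappears as the number of scenarios grows.

**Proposition 5.** *Replace each scenario of (EX) by $p$ copies, with costs divided by $p$, and put $\kappa'=\kappa-(1+\kappa)/p$. If $\kappa'>\bar\kappa(n,m)$, then any $m$ shared keys leave a gap of at least $\kappa'^2/(4(1+\kappa'))$.*

*Proof.* Write $Q_\omega(x)=\alpha_\omega\|x\|^2$, and let $J$ be the set of concave scenarios. Let $D_k$ be the part of the unit ball that satisfies the first $k$ bounds. Take $\theta=\theta_{\kappa'}$, and put $\operatorname{Var}\mu=\mathbb E_\mu\|w\|^2-\|\bar w\|^2$. Then $\mu$ is balanced exactly when $\|\bar w\|^2\le\kappa'\operatorname{Var}\mu$.

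Suppose that $\mu$ is balanced on $D_{k-1}$ and that $\bar w\in D_{k-1}$. Let the scenarios in a set $I$ use $\mu$, and let the others use the point mass at $\bar w$, always with optimal scenario solutions. This relaxed solution has objective

$$\|\bar w\|^2+\Big(\sum_{\omega\in I}\alpha_\omega\Big)\operatorname{Var}\mu.$$

If $I$ differs from $J$ in at most one scenario, the sum is at most $-\kappa'$, so the objective is at most $0$. Let update $k$ compute the bound $g\le u$ in scenario $\omega$. The choice $I=J\setminus\{\omega\}$ gives $g(\bar w)\le u$. The choice $I=J\cup\{\omega\}$ gives $\mathbb E_\mu g\le u$.

The first inequality shows, by induction on $k$, that every balanced measure on $D_k$ has its mean in $D_k$. The second then gives (2). By Proposition 3, some direction is not blocked. The measure from the proof of Proposition 4(a), with $\kappa'$ in place of $\kappa$ and with $I=J$, gives the stated gap. ∎

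Since $\kappa'\to\kappa$ as $p\to\infty$, shared keys have the same threshold $\bar\kappa(n,m)$ over the class $\mathcal P(n,\kappa)$.

## 5 Case Studies

The case studies are analytical. They apply Proposition 3 to the subproblems that JD actually solves, including the constraint that involves $LBD$.

### 5.1 Case study problems

**Case Study A.** We apply the complete enhanced JD method, including (JRMP), to (EX). Domain reduction may use linking keys and any continuous functions of $y_2$, which are appended to $y_2$ as extra coordinates. Let $m$ count all keys tightened by optimization based or marginal based reduction. The multipliers and the number of reduction steps are arbitrary.

**Case Study B.** Each of $s$ scenarios has its own nonconvex variables, and $x_0$ is fixed at $0$ with $H_\omega=0$. Let $d\ge2$ and

$$
Y_\omega=\{(w,\|w\|^2):w\in\mathbb R^d,\ \|w\|\le1\},\qquad
X_\omega=\{(v,h,t):\|v\|^2\le t\le2,\ |h|\le2\}.
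$$

The constraint is $(v,h)=y_\omega$ and the cost is $((1+\kappa)t-\kappa h)/s$, so $Q^*=0$. Keys are continuous functions of a single $y_\omega$.

Here we use the tightest relaxation of the form used in (ODR), which convexifies the remaining part of $Y_\omega$ rather than of $Z_\omega$. Its solutions consist of measures $\mu_\omega$ on the remaining values of $w$ and numbers $t_\omega\in[\|\bar w_\omega\|^2,2]$. The objective is

$$\frac1s\sum_\omega\Big((1+\kappa)t_\omega-\kappa\,\mathbb E_{\mu_\omega}\|w\|^2\Big),\tag{4}$$

and its initial minimum is $-\kappa$. An update may impose any bound that holds for all solutions with objective exactly $0$. This includes (ODR) for any $LBD\le0\le UBD$.

### 5.2 Results and discussion

**Theorem 3.** *In Case Study A, if JD stops after $T$ iterations with tolerance $0<\epsilon<\kappa$, then*

$$m+4T\ge2\Big(\frac{1+\kappa}{1+\epsilon}\Big)^{(n-1)/2}.$$

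*Proof.* Treat the linear part of each constraint $(*)$ as one more linking key, so that there are at most $m+T$ keys. Let $D_k$ be the set of values of $w$ that remain in scenario 2 after $k$ updates, and take $\theta=\theta_\kappa$.

Given a balanced $\mu$ on $D_{k-1}$, use it in scenario 2. In scenario 1 use the point $(\bar w,t)$ with $t=\kappa\,\mathbb E_\mu\|w\|^2/(1+\kappa)$. This point lies in $X_1$ by (1). It satisfies the linking bounds because they are linear and hold on the support of $\mu$. The total objective is exactly $0\in[LBD,UBD]$.

The average of this relaxed solution is feasible for (ODR). With $\eta_\omega$ equal to the mean scenario costs and $\eta_0=0$, it is also feasible for (JRMPR). Summing the Lagrangian cuts shows that it satisfies every new or tightened constraint $(*)$. Hence (2) holds for every update, and $m+T$ caps of radius $\theta_\kappa$ cover the blocked directions.

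JD generates at most $3T$ cuts of the form $\eta_1\ge\psi(x_0)$. Let $\Psi$ be the maximum of these affine functions. We claim that $\Psi(e)\ge\kappa-\epsilon$ for every unblocked $e$.

Suppose instead that $b:=\Psi(e)-\kappa<-\epsilon$. The solution of (EX) with $x_0=e$ and $x_1=x_2=y_2=(e,1)$ satisfies all bounds ever imposed. Evaluating the Lagrangian cuts at $e$ shows that every Lagrangian lower bound is at most $b$. Set $\eta_1=\Psi(e)$, $\eta_2=-\kappa$ and $\eta_0=b$. This gives a feasible point of every (JRMP) and (JRMPR), as long as $LBD\le b$. By induction, $LBD\le b<-\epsilon\le UBD-\epsilon$ throughout, which contradicts termination.

For one cut $\psi$, consider the unblocked directions with $\psi(e)\ge\kappa-\epsilon$. Any convex combination $x$ of them satisfies all linking bounds, so

$$(1+\kappa)\|x\|^2\ge\psi(x)\ge\kappa-\epsilon.$$

By separation, these directions lie in a cap of radius $\theta'$, where $\cos^2\theta'=(\kappa-\epsilon)/(1+\kappa)$. Since $\theta'>\theta_\kappa$, the sphere is covered by $m+4T$ caps of radius $\theta'$. Proposition 1(a) completes the proof. ∎

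So on this problem, no polynomial number of key variables gives JD a polynomial number of iterations, even at a fixed tolerance.

**Theorem 4.** *In Case Study B, put $\beta=s\kappa/(1+\kappa)$.*

(a) *If $\beta<\tau(d,m)^2$, then $m$ linear keys per scenario, each repeatedly maximized subject to objective at most $0$, shrink all domains to the optimum at a linear rate.*

(b) *If $\beta>\tau(d,2m)^2$, then with any $m$ keys per scenario the minimum of (4) remains $-\kappa$.*

(c) *If $s\ge1+1/\kappa$, then no update deletes any point, however many keys are used.*

*Proof.* (a) Suppose that all remaining $w$ have norm at most $R$. If (4) is at most $0$, then $(1+\kappa)\|\bar w_\omega\|^2\le s\kappa R^2$ for each $\omega$. As in Proposition 2, one round with vectors attaining $\tau(d,m)$ replaces $R^2$ by $\beta R^2/\tau(d,m)^2$.

For the other parts, note that a solution with nonpositive objective can be given objective exactly $0$ by increasing the numbers $t_\omega$. This changes no key value. Also, a scenario that retains two opposite unit vectors can contribute $-\kappa$ to the sum in (4).

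(c) Suppose that nothing has been deleted so far. A point mass at any $w$ in one scenario can contribute $\|w\|^2\le1\le(s-1)\kappa$, and the other scenarios can contribute $-(s-1)\kappa$. So the next update retains $w$.

(b) By (c) we may assume that $\beta<1$. Take $\cos^2\theta=\beta$. We show by induction that every scenario retains two opposite unit vectors. Suppose that this holds before each of the first $k$ updates. A balanced measure in the updated scenario can contribute

$$(1+\kappa)\|\bar w\|^2-\kappa\,\mathbb E\|w\|^2\le(s-1)\kappa\,\mathbb E\|w\|^2\le(s-1)\kappa,$$

which the other scenarios offset. So these updates satisfy (2). By Proposition 3, the blocked directions of each scenario after update $k$ lie in $m$ caps. These caps and their reflections do not cover the sphere, so an opposite pair survives. Using such pairs in all scenarios gives objective $-\kappa$. ∎

The Lagrangian bound is exact in Case Study B, so Theorem 4 describes a weakness of (ODR) rather than of JD as a whole. The relaxation error of the other scenarios hides the cost of a poor choice in any one of them.

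This suggests a repair. Problem (ODR) contains the Lagrangian cuts only through their sum $(*)$. Adding the separate cuts $c_\omega^Tx_\omega\ge0$ forces every term of (4) to vanish when the objective is at most $0$. The proof of part (a) then works with $\beta=\kappa/(1+\kappa)$ for every $s$.

## 6 Concluding Remarks

For scenario-wise relaxations of problems in $\mathcal P(n,\kappa)$, the worst-case reach of domain reduction with $m$ keys is determined by the best covering of the sphere by $m$ caps. Fixed linear functions of the linking variables attain this threshold. Nonlinear keys, semialgebraic reformulation and the sharing of bounds do not move it. For $n=34$ and $\kappa=1$, Problem (EX) already needs more than 185,000 keys.

The critical case $\kappa=\bar\kappa(n,m)$ is not settled here. The lower bounds also require directions in which the objective grows at most quadratically. They do not exclude large practical gains from key variables at sharp optima, and we make no claim about the particular pooling instances in [1]. Finding the corresponding threshold for sharp optima is a natural next problem.

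## Appendix A: Proof of Proposition 1

Let

$$\nu(\phi)=\int_0^\phi\sin^{n-2}x\,dx\Big/\int_0^\pi\sin^{n-2}x\,dx$$

be the normalized measure of a cap of radius $\phi\le\pi/2$.

(a) The substitution $\sin x=r\sin\phi$ turns the numerator into

$$\sin^{n-1}\phi\int_0^1r^{n-2}(1-r^2\sin^2\phi)^{-1/2}\,dr.$$

The integral increases with $\phi$, and $\nu(\pi/2)=1/2$. So $\nu(\phi)\le\frac12\sin^{n-1}\phi$, which gives the first statement. The second follows from $\sin^2\theta_\kappa=1/(1+\kappa)$.

(b) We use the method of Rogers [20]. Inserting a factor $\cos x$ in the numerator gives $\nu(\phi)\ge\sin^{n-1}\phi/(\pi n)$. Put $\theta=\theta_\kappa$, $\delta=\theta/(3n)$ and $S=(1+\kappa)^{(n-1)/2}$. Concavity of the sine gives

$$\nu(\theta-3\delta)\ge\frac1{\mathrm e\pi nS},\qquad\nu(\delta)\ge\frac{(3n)^{-(n-1)}}{\pi nS}.$$

Choose $\lceil \mathrm e\pi n^2\ln(3n)S\rceil$ independent uniformly random caps of radius $\theta-3\delta$. For some outcome, the uncovered set has measure at most $(3n)^{-n}$. A maximal family of disjoint caps of radius $\delta$ inside that set has at most $\pi S/3$ members.

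Every cap of radius $\delta$ meets a cap of one of the two families. So every point is within angle $\max\{\theta-2\delta,2\delta\}<\theta$ of one of their centres. There are at most $9n^2\ln(3n)S$ centres, and hence $\tau(n,m)>\cos\theta$.

(c) Part (a) gives $\bar\kappa(n,n^c)\le n^{2c/(n-1)}-1=O((\log n)/n)$.

Conversely, for $n\ge3$ put $b=\lfloor\log_3n\rfloor$, and split the coordinates into $\lceil n/b\rceil$ blocks of size at most $b$. In the unit sphere of each block, take a maximal set of points at mutual distance at least $1$. By comparison of volumes it has at most $3^b\le n$ points. By maximality, every unit vector of the block has inner product at least $1/2$ with one of them. Every unit vector of $\mathbb R^n$ has a block of norm at least $\lceil n/b\rceil^{-1/2}$. Therefore $\bar\kappa(n,n^c)\ge\tau(n,n^2)^2\ge1/(4\lceil n/b\rceil)$. ∎
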